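\documentclass[11pt, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\ML}{\Phi_{\mathrm{ML}}}
\newcommand{\MMI}{\Phi_{\mathrm{MMI}}}
\newcommand{\MM}{\Phi_{\mathrm{MM}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof that Universal Image Registration Attains the Optimal Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the registration of noisy copies of an image when the source and the channel are unknown. A theorem of Raman and Varshney states that maximizing empirical mutual information, or empirical multiinformation for more than two images, attains the error exponent of maximum likelihood. We give a short, self-contained proof. We first treat two images, bounding the error probability from below by a positivity argument and from above by Jensen's inequality. The two bounds meet at the largest singular value of the entrywise square root of the pixel distribution. We then show that the same two bounds apply to any fixed number of images once the pixels are suitably ordered. The proof needs no Markov types, works under weaker assumptions, and gives the exponent in closed form.
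\end{abstract}

\section{Introduction}

Imagine that you receive optical, thermal, and radar pictures of one field, each displaced by an unknown amount, and are asked to overlay them. If you knew how the three sensors respond to the ground, you would choose the most likely alignment. Without that knowledge, you can still choose the alignment under which the pictures look most dependent. How much reliability do you lose?

Raman and Varshney \cite{RV} answered that, for memoryless images, nothing is lost in the error exponent. The maximum mutual information (MMI) rule for two images \cite[Thm.~4]{RV} and the max multiinformation (MM) rule for several images \cite[Thm.~7]{RV} are \emph{universal}, in that they use no statistical model, and yet they match maximum likelihood (ML). This paper gives a simpler proof of that theorem.

\subsection{Prior Work}

The MMI rule goes back to Goppa \cite{Goppa} in channel coding, and became a standard registration tool through \cite{VW,Maes}. Stein, Ziv, and Merhav \cite{SZM} proved its asymptotic optimality for delay estimation.

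The proof in \cite{RV} builds on their work. It estimates the sizes of Markov type classes by Whittle's formula, extends the estimates to general permutations by splitting each type among the cycles, and invokes \cite[Lem.~1]{SZM} to compare the numbers of sequences on which the two rules err. Three images are then reduced to two by comparing relative entropies. A sequel \cite{RV20} refines the type counts at finite resolution. It also points to an earlier evaluation of optimal registration exponents (reference [23] there).

The singular value that appears below is known from other problems. Cullina, Mittal, and Kiyavash \cite{CMK} analyze ML database alignment through a product of traces over cycles, an identity that we reuse. For two images, our exponent is the order-$1/2$ dependence measure of Lapidoth and Pfister \cite{LP}. Wang and Hu \cite{WH} note that this measure is the limiting Chernoff exponent of a long cycle. They also show that the weakest bipartition governs exact matching of several weakly correlated Gaussian databases with a known law.

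\subsection{Our Contributions}

Instead of comparing the two rules type by type, we compare each with one explicit number. For two images this takes two short lemmas. The first shows that likelihood ties already force the claimed error probability on every rule, because a certain Fourier transform is nonnegative. The second bounds the errors of MMI by the usual device of assigning probabilities to the sequences to be counted \cite{Csiszar}. Whittle's formula, the splitting of types among cycles, the lemma of \cite{SZM}, and the preliminary proof of consistency all become unnecessary.

For any fixed number of images, we apply the same two lemmas to a bipartition of the images. The only further step is to order the pixels. It combines the pigeonhole argument behind rectification in additive combinatorics \cite{BLR} with the ball-growing method for graphs \cite{Awerbuch,Seymour}.

These tools are standard individually, and we claim no priority for the value of the exponent. Our contribution is the proof, which is given in full and relies on none of the cited results. Separately, we show that the intermediate claim in \cite{RV} that a ratio of error probabilities tends to one is false, which is why the theorem is stated for exponents. We do not revisit the clustering results of \cite{RV}.

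\section{Model}

We use the registration model of \cite[Secs.~III--IV]{RV}, with some assumptions relaxed. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

\subsection{Images and Noise}

Fix $m\ge2$ and a distribution $P$ on $[r]^m$. The aligned images are $\bfZ=(\bfZ^{(1)},\dots,\bfZ^{(m)})$, where the pixel vectors $(Z^{(1)}_i,\dots,Z^{(m)}_i)$, $i\in[n]$, are i.i.d.\ with law $P$. This covers every memoryless scene viewed through a discrete memoryless channel. We place no condition on $P$, and write $P^n$ for the law of $\bfZ$.

\begin{defn}
A \emph{cut} is a nonempty proper subset $S\subset[m]$. Let $\sigma_S$ be the largest singular value of the matrix with entries $\sqrt{P(u,v)}$, where $u\in[r]^S$ and $v\in[r]^{[m]\setminus S}$. Let $\sigma_*=\max_S\sigma_S$.
\end{defn}

A cut and its complement give transposed matrices, and hence the same value.

\subsection{Transformations}

The allowed transformations form a known commutative group $\Pi$ of permutations of $[n]$, with identity $\pi_0$ and $|\Pi|\ge2$. For a sequence $\bfy$, let $\bfy_\pi$ have entries $y_{\pi(i)}$. The first image is the reference. We observe it together with $\bfZ^{(j)}_{\pi_j}$, $2\le j\le m$, where the $\pi_j$ are uniform on $\Pi$, independently of each other and of $\bfZ$.

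Let $\kappa$ be the largest number of cycles, fixed points included, of an element of $\Pi\setminus\{\pi_0\}$. We assume that
\begin{equation}\label{eq:assume}
\log|\Pi|=o(n),\qquad \kappa=o(n).
\end{equation}
Both conditions hold in \cite{RV}, where $|\Pi|$ is polynomial in $n$ and nontrivial transformations have $o(n/\log n)$ cycles and $o(n)$ fixed points.

\subsection{Rules and Performance Metrics}

A candidate $(\hat\pi_2,\dots,\hat\pi_m)\in\Pi^{m-1}$ turns the observed images into
\[
\bfZ_g=\big(\bfZ^{(1)}_{g_1},\dots,\bfZ^{(m)}_{g_m}\big),\qquad g_1=\pi_0,\quad g_j=\pi_j\circ\hat\pi_j\ \ (j\ge2).
\]
It is correct when every $g_j$ is $\pi_0$. We call the other elements $g$ of $\{\pi_0\}\times\Pi^{m-1}$ \emph{competitors}.

\begin{defn}
The rule $\ML$ chooses a candidate maximizing $P^n(\bfZ_g)$. The rule $\MM$ chooses a candidate maximizing the empirical multiinformation $\sum_j\hat H(\bfZ^{(j)}_{g_j})-\hat H(\bfZ_g)$, where $\hat H$ is the entropy of the empirical distribution, or \emph{type}. For $m=2$ it is denoted $\MMI$. Ties are broken uniformly at random.
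\end{defn}

\begin{defn}
For a rule $\Phi$, let $P_e(\Phi)$ be the probability that its choice is incorrect. Its \emph{error exponent} is $\calE(\Phi)=\lim_{n\to\infty}-\frac1n\log P_e(\Phi)$.
\end{defn}

Since the prior is uniform, $\ML$ has the least error probability of all rules. When a competitor ties with the correct candidate, it errs at least half the time. So, for every rule $\Phi$ and every competitor $g$,
\begin{equation}\label{eq:tie}
P_e(\Phi)\ge P_e(\ML)\ge\tfrac12\,\prob{P^n(\bfZ_g)=P^n(\bfZ)}.
\end{equation}
Permuting an image does not change its type, so $\MM$ minimizes $\hat H(\bfZ_g)$. The union bound over competitors gives
\begin{equation}\label{eq:union}
P_e(\MM)\le\sum_g\prob{\hat H(\bfZ_g)\le\hat H(\bfZ)}.
\end{equation}
We will show that these two bounds have the same exponent for a suitable $g$ in \eqref{eq:tie}.

\section{Registration of Two Images}

We begin with two images $\bfX,\bfY$, allowing arbitrary finite alphabets for later use. Let the pairs $(X_i,Y_i)$ be i.i.d.\ with law $P$ on $\calX\times\calY$, and let $\sigma$ be the largest singular value of the matrix $\big(\sqrt{P(u,v)}\big)$. The number of pairs of joint types is at most the polynomial
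\[
\nu=(n+1)^{2|\calX||\calY|}.
\]

\subsection{Likelihood Ties}

We first bound the probability in \eqref{eq:tie}. Equation \eqref{eq:trace} below is the identity of \cite[Lem.~2]{CMK}, evaluated at complex conjugate arguments.

\begin{lemma}\label{lem:ties}
For every permutation $\pi$ of $[n]$,
\[
\prob{P^n(\bfX,\bfY_\pi)=P^n(\bfX,\bfY)}\ge\sigma^{2n}/\nu .
\]
\end{lemma}
\begin{IEEEproof}
For real $t$, define
\[
F(t)=\sum_{\bfx,\bfy}P^n(\bfx,\bfy)^{\frac12+\mathrm{i}t}\,P^n(\bfx,\bfy_\pi)^{\frac12-\mathrm{i}t}=\sum_\lambda c_\lambda e^{\mathrm{i}t\lambda}.
\]
Here powers of $0$ are $0$, and the second sum groups the nonzero terms by their log-likelihood ratio $\lambda$. This ratio is determined by two joint types, so it takes at most $\nu$ values. Each $c_\lambda$ is nonnegative, and $c_0$ is the probability in the statement.

The matrix $M_t(v,v')=\sum_uP(u,v)^{\frac12+\mathrm{i}t}P(u,v')^{\frac12-\mathrm{i}t}$ is a Gram matrix, and hence positive semidefinite. Summing first over $\bfx$ and then over $\bfy$ gives
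\begin{equation}\label{eq:trace}
F(t)=\sum_{\bfy}\prod_{k=1}^nM_t(y_k,y_{\pi(k)})=\prod_{\text{cycles }C\text{ of }\pi}\tr\big(M_t^{|C|}\big)\ge0 .
\end{equation}
It follows that $c_0$ is the largest coefficient:
\[
c_\lambda=\lim_{T\to\infty}\frac1T\int_0^TF(t)e^{-\mathrm{i}t\lambda}\,dt\le\lim_{T\to\infty}\frac1T\int_0^TF(t)\,dt=c_0 .
\]
The largest eigenvalue of $M_0$ is $\sigma^2$, so \eqref{eq:trace} yields $\sigma^{2n}\le F(0)=\sum_\lambda c_\lambda\le\nu c_0$.
\end{IEEEproof}

\subsection{Sequential Counting}

Next we bound the probabilities in \eqref{eq:union}. Only one property of a misalignment matters.

\begin{defn}
A bijection $\tau$ of $\calY^n$ is \emph{$b$-predictable} if there are an ordering of $[n]$ and a set $B$ of at most $b$ indices such that, for each $i\notin B$, the entry $y_i$ is a function of the entries of $\tau(\bfy)$ at indices strictly before $i$.
\end{defn}

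\begin{lemma}\label{lem:count}
If $\tau$ is $b$-predictable, then
\[
\prob{\hat H(\bfX,\tau(\bfY))\le\hat H(\bfX,\bfY)}\le\nu\,|\calX|^b\sigma^{2n}.
\]
\end{lemma}
\begin{IEEEproof}
Write $\bfy'=\tau(\bfy)$. Fix joint types $Q,Q'$ with $H(Q')\le H(Q)$, and let $A$ be the set of $(\bfx,\bfy)$ of type $Q$ for which $(\bfx,\bfy')$ has type $Q'$. It suffices to show that $P^n(A)\le|\calX|^b\sigma^{2n}$, and we may assume $P^n(A)>0$. Then $Q$ and $Q'$ have the same $X$-marginal, so $H_{Q'}(Y|X)\le H_Q(Y|X)$.

Generate a random pair $(\bfx,\bfy')$ index by index, in the given order. If $i\in B$, draw $x_i$ uniformly. Otherwise $y_i$ is already determined, and we draw $x_i$ from $Q_{X|Y}(\cdot|y_i)$. In either case, then draw $y'_i$ from $Q'_{Y|X}(\cdot|x_i)$. Undefined conditional laws may be chosen arbitrarily. Each element of $A$ arises with probability at least
\[
|\calX|^{-b}\prod_{i=1}^nQ_{X|Y}(x_i|y_i)\,Q'_{Y|X}(y'_i|x_i)=|\calX|^{-b}e^{-n[H_Q(X|Y)+H_{Q'}(Y|X)]}.
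\]
These probabilities sum to at most one, so $|A|\le|\calX|^be^{n[H_Q(X|Y)+H_Q(Y|X)]}$. Under $P^n$, each element of $A$ has probability $e^{n\mathbb{E}_Q\log P}$. Therefore
\begin{align}
\frac1n\log\frac{P^n(A)}{|\calX|^b}&\le H_Q(X|Y)+H_Q(Y|X)+\mathbb{E}_Q\log P(X,Y)\notag\\
&=2\,\mathbb{E}_Q\log\frac{\sqrt{Q_X(X)P(X,Y)Q_Y(Y)}}{Q(X,Y)}\notag\\
&\le2\log\sum_{u,v}\sqrt{Q_X(u)}\sqrt{P(u,v)}\sqrt{Q_Y(v)}\label{eq:jensen}\\
&\le2\log\sigma,\label{eq:unit}
\end{align}
where \eqref{eq:jensen} is Jensen's inequality, and \eqref{eq:unit} holds because $\sqrt{Q_X}$ and $\sqrt{Q_Y}$ are unit vectors.
\end{IEEEproof}

The last display amounts to one half of a variational formula in \cite{LP}.

\subsection{Error Analysis}

The two lemmas give the theorem for two images, with explicit bounds at every resolution.

\begin{theorem}\label{thm:two}
For $m=2$,
\[
\frac{\sigma^{2n}}{2\nu}\le P_e(\ML)\le P_e(\MMI)\le|\Pi|\,\nu\,r^\kappa\sigma^{2n}.
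\]
Hence, under \eqref{eq:assume}, $\calE(\MMI)=\calE(\ML)=-2\log\sigma$.
\end{theorem}
\begin{IEEEproof}
The first two inequalities follow from \eqref{eq:tie} and Lem.~\ref{lem:ties}. For $\pi\ne\pi_0$, list the cycles of $\pi$ one after another, each in the order $i,\pi(i),\pi^2(i),\dots$, and let $B$ consist of their first elements. The entry $y_i$ appears in $\bfy_\pi$ at index $\pi^{-1}(i)$, which precedes $i$ whenever $i\notin B$. Thus $\bfy\mapsto\bfy_\pi$ is $\kappa$-predictable, and \eqref{eq:union} and Lem.~\ref{lem:count} give the last inequality.
\end{IEEEproof}

Commutativity has not been used so far. It enters when there are more images.

\section{Multi-image Registration}

A cut groups the $m$ images into two composite images, to which both lemmas apply. The only new issue is that a competitor may move different images in different directions, so Lem.~\ref{lem:count} needs one ordering of the pixels that suits them all.

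\subsection{Ordering the Pixels}

For short shifts along a line, we would measure every shift from the smallest one and read the pixels from left to right. The next lemma does the same for a general $\Pi$.

Given $g_1,\dots,g_m\in\Pi$ and $s\in[m]$, put
\begin{equation}\label{eq:h}
S=\{j:g_j=g_s\},\qquad h_j=g_j\circ g_s^{-1}.
\end{equation}
Let $G_s$ be the directed graph on $[n]$ with arcs $i\to h_j(i)$ for all $i\in[n]$ and $j\notin S$. Loops count as directed cycles.

\begin{lemma}\label{lem:order}
Let $\epsilon>0$ and let $n$ be sufficiently large. For all $g_1,\dots,g_m\in\Pi$, there are $s\in[m]$ and a set $B$ of at most $2\epsilon n$ vertices that meets every directed cycle of $G_s$.
\end{lemma}
\begin{IEEEproof}
Fix an integer $L\ge1$ such that $K:=(L+1)^m<(1+\epsilon)^L$.

\emph{Choice of $s$.} Let $\chi$ be a uniformly random character, i.e., homomorphism $\Pi\to\mathbb{R}/\mathbb{Z}$, and let $\theta_j\in[-\frac12,\frac12)$ represent $\chi(g_j)$. Divide $\mathbb{R}/\mathbb{Z}$ into $2K$ equal half-open intervals. With probability at least $(2K)^{-m}$, two independent uniform characters agree on the interval of every $g_j$. Their difference is a uniform character, so
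\[
\prob{|\theta_j|<\tfrac1{2K}\text{ for all }j}\ge(2K)^{-m}.
\]
Any $\pi\ne\pi_0$ has a cycle of length at least $n/\kappa$, and hence order $q\ge n/\kappa$. The value $\chi(\pi)$ is uniform on the $q$ multiples of $1/q$. Thus
\[
\prob{\theta_j=\theta_k\text{ for some }j,k\text{ with }g_j\ne g_k}\le m^2\kappa/n=o(1).
\]
For large $n$ we can therefore fix $\chi$ in the first event and outside the second. Choose $s$ to minimize $\theta_s$. Then $\chi(h_j)$ is represented by $\theta_j-\theta_s\in(0,1/K)$ for every $j\notin S$.

\emph{Short cycles.} A nonempty product of at most $K$ factors $h_j$, $j\notin S$, has character value in $(0,1)$. It is therefore not $\pi_0$, and has at most $\kappa$ fixed points. By commutativity there are at most $(K+1)^m$ such products. Put all their fixed points in $B$. This uses at most $(K+1)^m\kappa\le\epsilon n$ vertices for large $n$, and covers every directed cycle of length at most $K$.

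\emph{Long cycles.} Start with $V=[n]$ and repeat the following step until $V$ is empty. Pick $v\in V$, and let $R_\ell$ be the set of vertices of $V$ reachable from $v$ by at most $\ell$ arcs of $G_s$. We have $|R_0|=1$, and $|R_L|\le K<(1+\epsilon)^L$ by commutativity. So $|R_{\ell+1}|\le(1+\epsilon)|R_\ell|$ for some $\ell<L$. Add $R_{\ell+1}\setminus R_\ell$ to $B$, and remove $R_{\ell+1}$ from $V$.

The sets $R_\ell$ chosen in different steps are disjoint, so this adds at most $\epsilon n$ vertices to $B$. Suppose a directed cycle avoids $B$, and consider the first step that removes one of its vertices. At the start of that step the cycle lies in $V$ and meets $R_\ell$. It cannot leave $R_\ell$ without entering $R_{\ell+1}\setminus R_\ell\subseteq B$. Its length is thus at most $|R_\ell|\le K$, a case already excluded.
\end{IEEEproof}

\subsection{Error Analysis}

We can now prove the theorem in full.

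\begin{theorem}\label{thm:main}
For every $m\ge2$ and every $P$, under \eqref{eq:assume},
\[
\calE(\MM)=\calE(\ML)=-2\log\sigma_* .
\]
\end{theorem}
\begin{IEEEproof}
Given a cut $S$, let $\bfX$ collect the images in $S$ and let $\bfY$ collect the rest. For this pair, $\sigma=\sigma_S$ and $\nu=(n+1)^{2r^m}$.

For the lower bound, choose $S$ with $1\in S$ and $\sigma_S=\sigma_*$. Take the competitor that equals $\pi_0$ on $S$ and some fixed $\pi\ne\pi_0$ off $S$. By \eqref{eq:tie} and Lem.~\ref{lem:ties}, $P_e(\ML)\ge\sigma_*^{2n}/(2\nu)$.

For the upper bound, fix $\epsilon>0$ and a competitor $g$. Take $s$ and $B$ from Lem.~\ref{lem:order}, and $S$ and $h_j$ from \eqref{eq:h}. The $g_j$ are not all equal, so $S$ is a cut. Applying $g_s^{-1}$ to all the images of $\bfZ_g$ preserves their joint type. Hence
\[
\hat H(\bfZ_g)=\hat H(\bfX,\tau(\bfY)),
\]
where $\tau$ applies $h_j$ to image $j$ for each $j\notin S$.

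List $B$ first. The remaining vertices span an acyclic subgraph of $G_s$, so we can list them next with all arcs among them pointing forward. Then $h_j^{-1}(i)$ precedes $i$ whenever $i\notin B$ and $j\notin S$. Since component $j$ of $y_i$ appears in $\tau(\bfy)$ at index $h_j^{-1}(i)$, the map $\tau$ is $2\epsilon n$-predictable. Now \eqref{eq:union} and Lem.~\ref{lem:count} give, for large $n$,
\[
\frac{\sigma_*^{2n}}{2\nu}\le P_e(\ML)\le P_e(\MM)\le|\Pi|^{m-1}\,\nu\,r^{2\epsilon mn}\sigma_*^{2n}.
\]
Take logarithms, divide by $n$, and let $n\to\infty$ and then $\epsilon\to0$.
\end{IEEEproof}

\begin{remark}
The squared singular values of $\big(\sqrt{P(u,v)}\big)$ sum to one. So $\sigma_S=1$ exactly when this matrix has rank one, i.e., when the two sides of the cut are independent. If no cut has independent sides, as is the case in \cite{RV}, the exponent is positive and both rules are exponentially consistent.
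\end{remark}

\begin{remark}
The worst cut need not be the one that isolates the reference, to which \cite[Lem.~8]{RV} reduces. Let three fair bits form a Markov chain through binary symmetric channels with crossover probabilities $0<\alpha<\beta<\frac12$. Then $\sigma_{\{1\}}^2=\frac12+\sqrt{\alpha(1-\alpha)}<\frac12+\sqrt{\beta(1-\beta)}=\sigma_{\{3\}}^2$.
\end{remark}

\subsection{The Error Probabilities Need Not Be Equivalent}

The proof of the main theorem is complete, and this subsection only explains the form of its statement. On the way to the exponents, \cite[Thms.~3 and~6]{RV} assert that in a test between two candidates, the ratio of the universal error probability to the ML error probability tends to one. For two images, and for three images with candidates $(\pi_0,\pi_0)$ and $(\pi,\pi)$, Lems.~\ref{lem:ties} and~\ref{lem:count} bound this ratio by $2\nu^2r^\kappa=e^{o(n)}$. Convergence to one, however, fails.

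\begin{proposition}
Let $n$ run through the odd primes, and let $\Pi$ be generated by a cyclic shift $\pi$. Let $\bfX$ consist of fair bits, and obtain $\bfY$ from it through a binary symmetric channel with crossover probability $p\in(0,\frac12)$. In the test between the equally likely candidates $\pi_0$ and $\pi$,
\[
\liminf_{n\to\infty}\frac{P_e(\MMI)}{P_e(\ML)}\ge\frac1{1-p}>1 .
\]
\end{proposition}
\begin{IEEEproof}
For an observation $(\bfx,\bfy)$, let $d$ and $d'$ be the Hamming weights of $\bfx\oplus\bfy$ and $\bfx\oplus\bfy_\pi$. The two likelihoods are $2^{-n}w(d)$ and $2^{-n}w(d')$, where $w(d)=p^d(1-p)^{n-d}$. The linear map $(\bfx,\bfy)\mapsto(\bfx\oplus\bfy,\bfx\oplus\bfy_\pi)$ is two-to-one onto the pairs with $d+d'$ even. Put
\[
f(d,d')=2^{-n}\binom nd\binom n{d'}\min\{w(d),w(d')\}.
\]
Let $T_0$, $T_1$, and $R$ be the sums of $f$ over the pairs with $d+d'$ even, with $d+d'$ odd, and with $\max\{d,d'\}>n/2$, respectively. Then $P_e(\ML)=T_0$, and
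\[
R\le2\sum_{d>n/2}\binom ndw(d)\le\big(2\sqrt{p(1-p)}\big)^n=o(T_0),
\]
where the last step uses Lem.~\ref{lem:ties} with $\sigma^2=\frac12+\sqrt{p(1-p)}$.

Complementing $\bfx$ does not affect MMI. Its error probability is therefore unchanged when $w(d)$ is replaced by the mixture $\bar w(d)=\frac12[w(d)+w(n-d)]$, and is at least the Bayes error for that mixture. Define $\bar f$ as $f$ with $\bar w$ in place of $w$. Each of the reflections $d\mapsto n-d$ and $d'\mapsto n-d'$ preserves $\bar f$ and changes the parity of $d+d'$. Since $2\bar f\ge f$,
\[
P_e(\MMI)\ge\sum_{d+d'\text{ even}}\bar f(d,d')=2\sum_{d,d'<n/2}\bar f(d,d')\ge T_0+T_1-R .
\]

Finally, take $d,d'<n/2$ with even sum and increase the larger by one, increasing $d$ if they are equal. This map is injective, makes the sum odd, and multiplies $f$ by at least $p/(1-p)$. Hence $T_1\ge\frac p{1-p}(T_0-R)$, and the claim follows.
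\end{IEEEproof}

The same example serves for MM with candidates $(\pi_0,\pi_0)$ and $(\pi,\pi)$. A third image, generated from $\bfY$ through another binary symmetric channel, multiplies both likelihoods by a common factor that sums out of both Bayes errors.

\section{Conclusion}

We gave a short proof that MMI and MM registration attain the ML error exponent. Likelihood ties across one cut force an error probability of $\sigma_*^{2n}$, up to a polynomial factor, on every rule. A sequential count shows that minimizing empirical entropy loses only a subexponential factor more.

Commutativity of the transformations was needed only to order the pixels when there are three or more images. We do not know whether Thm.~\ref{thm:main} holds without it.

\end{document}
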